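# How often must the empirical mean be overruled? A study under a known variance bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the mean of a real distribution whose variance is at most a known $v$, at confidence $1-2\epsilon$. We construct a rule that keeps $n$ out of $n+o(n)$ observations. It keeps the first $n$ with probability at least $1-\gamma$, and its output has density at most $1+\gamma$ with respect to an i.i.d. sample. When $\epsilon/\gamma\to0$ and $\log\epsilon^{-1}=o(n)$, the plain average of this output has worst case deviations $(1+o(1))D\sqrt{v/n}$, where $D$ is explicit and
$$2\log\epsilon^{-1}+1/\gamma\le D^2\le 2\log\epsilon^{-1}+3/\gamma .$$
We prove a matching lower bound. In this regime, Catoni's optimal bound can therefore be reached if and only if the empirical mean may be overruled with probability $\gamma\gg1/\log\epsilon^{-1}$. We also show that the domination of the empirical mean at all probability levels, seen in Catoni's experiments, cannot hold in general. Estimators that achieve it up to a vanishing tolerance on all finite Gaussian mixtures of variance at most $v$ keep worst case deviations of order at least $\sqrt{v/(n\epsilon)}$, for fixed small $\epsilon$.

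## 1. Introduction

This paper asks how much of the empirical mean can be preserved by an estimator with sub-Gaussian deviations. Let $\mathcal A_v$ be the set of distributions on $\mathbb R$ with variance at most $v$. Write $m$ for the mean, $M$ for the average of $n$ i.i.d. observations, and $L=\log\epsilon^{-1}$. Catoni [3] showed that the worst case error of $M$ at confidence $1-2\epsilon$ is about $\sqrt{v/(2n\epsilon)}$. His M-estimator reduces it to about $\sqrt{2vL/n}$, which is optimal when $\epsilon\to0$ and $L=o(n)$.

A worst case bound does not say what is lost on other distributions or at other levels. Catoni raises this point twice. He suggests his widest influence function as a way to alter $M$ as little as possible [3, Section 2]. He also finds Gaussian mixtures on which, in simulations, the whole quantile function of his error lies below that of $M$, and he leaves open whether this is general [3, Section 9.1].

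We consider three ways of staying faithful to $M$. Each has a tolerance $\gamma\in(0,1]$ and is required on the whole of $\mathcal A_v$. We put $G=\log\gamma^{-1}$, and we allow $o(n)$ spare observations besides the $n$ that define $M$.

The first requirement is to be *equal* to $M$ with probability at least $1-\gamma$. When $\epsilon/\gamma\to0$ and $L=o(n)$, the best possible deviation is $(1+o(1))D\sqrt{v/n}$, where
$$
D=\max_{0\le t\le1}\Big\{\sqrt{H(t)L}+\sqrt{(1-t)/\gamma}\Big\},\qquad H(t)=\frac{(1-t)^2}{t\log t-t+1}. \tag{1.1}
$$
This bound is reached by rejecting outliers and averaging what remains. Moreover, the cleaned sample has density at most $1+\gamma$ with respect to an i.i.d. sample. Any other procedure can thus be run on it as if nothing had been rejected. Each error probability, however small, is multiplied by at most $1+\gamma$.

The second requirement is to be *no farther* from $m$ than $M$ is, with probability at least $1-\gamma$. When $\epsilon\to0$, $L=o(n)$ and $G=O(L)$, the best deviation is $(1+o(1))(\sqrt{2L}+\sqrt{2G})\sqrt{v/n}$. For $\gamma=\epsilon$, the price is a factor of two.

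The third requirement is to have *tail probabilities* at most $1+\gamma$ times those of $M$, at every threshold. Our second estimator meets it too. Its deviations are optimal up to an absolute constant when $\epsilon\le1/300$ and $\gamma\ge e^{-1/\epsilon}$ are fixed and $n\to\infty$. So the trade-off that Catoni asked about does exist, but it costs only a term of order $\sqrt{Gv/n}$.

Catoni's worst case bound has been sharpened in several directions. Lee and Valiant [12] reach the constant $\sqrt2$ without knowing the variance. Van Parys and Zwart [14] find the exact error exponent on $\mathcal A_v$. Devroye, Lerasle, Lugosi and Oliveira [7] study when one estimator can be sub-Gaussian at many levels. The results we know for individual distributions hold up to constant factors [5], or for a fixed distribution as $n\to\infty$ [13]. The comparisons with $M$ proved here hold at finite $n$ and uniformly on $\mathcal A_v$. Inference after outlier removal is treated in [4], by conditioning in a Gaussian model.

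Several ideas are borrowed. Weighing the protection given by a rejection rule against its cost goes back to Anscombe [1], and comparing whole error distributions is Hwang's universal domination [11]. Removing points with probability proportional to their squared residuals is the randomized filter of robust statistics [8]. Bounding the output law of a resampling algorithm by a multiple of the product measure is familiar from the algorithmic local lemma [10]. Our second estimator is a limited translation rule in the spirit of [9].

## 2. A replacement scheme

Let $Y_1,\dots,Y_{n+r}$ be i.i.d. with law $\mathbb P\in\mathcal A_v$. Put $M=\frac1n\sum_{i\le n}Y_i$ and $\pi=\mathbb P^{\otimes n}$. Estimators may be randomized. We measure their deviations by
$$
\eta(\hat\theta,\epsilon)=\inf\Big\{\eta:\ \sup_{\mathbb P\in\mathcal A_v}\mathbb P\big(|\hat\theta-m|>\eta\sqrt{v/n}\big)\le2\epsilon\Big\}.
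$$
Fix $\delta\in(0,1]$ and $\ell\in[1,n]$. The scheme will serve for all $\epsilon,\gamma\ge e^{-\ell}$. The letter $C$ denotes constants depending only on $\delta$. Set
$$
\rho=\frac1{1+\delta},\qquad w=(1+\delta)^2v,\qquad K=\Big\lceil\frac{\ell+1}{\log(1+\delta)}\Big\rceil,\qquad p=\frac{\delta e^{-\ell}}{4\binom{n+K}{K}}.
$$

We first need a rough center $\hat m$. From $n_0>2\log(2/p)$ observations, Catoni's estimator [3, Proposition 2.4] has squared error at most $2v\log(2/p)/(n_0-2\log(2/p))$ with probability at least $1-p$. We apply it to $n_0=\lceil2(1+\delta^{-2})\log(2/p)\rceil$ spare observations. Then
$$\Omega=\{|\hat m-m|\le\delta\sqrt v\}$$
has probability at least $1-p$. We keep $K$ more observations in reserve, so that
$$r=n_0+K\le C\ell\log(en/\ell).$$
In particular $r=o(n)$ when $\ell=o(n)$.

For $y\in\mathbb R^n$, let $\bar y$ be its average and put
$$V(y)=\frac1{nw}\sum_{i=1}^n(y_i-\hat m)^2,\qquad g(y)=\max\{V(y),1\}.$$
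Start from $Z^0=(Y_1,\dots,Y_n)$. When the current sample is $y$, do exactly one of the following:

- for some $i$, replace $y_i$ by a fresh observation, with probability $(y_i-\hat m)^2/(nw\,g(y))$;
- stop, with the remaining probability $(1-V(y))_+$.

Let $Z^j$ be the sample after $j$ replacements, $V_j=V(Z^j)$, $\tau$ the total number of replacements, and $Z=Z^\tau$. Note that $V(Z)<1$. In the analysis we imagine an unlimited reserve, but the estimators use $Z$ only when $\tau\le K$.

**Lemma 2.1.** *Conditionally on any value of $\hat m$ for which $\Omega$ holds, $\mathbb P(\tau\ge j)\le\rho^j$ for all $j\ge0$, and for every measurable $F\ge0$,*
$$\mathbb E\big[\mathbb 1(\tau\ge j)F(Z)\big]\le\tfrac2\delta\rho^j\,\pi(F),\tag{2.1}$$
$$\mathbb E\big[\mathbb 1(\tau\ge2)V_0V_1F(Z)\big]\le\tfrac2\delta\,\pi(F),\tag{2.2}$$
$$\mathbb E\big[(V_0-1)_+F(Z)\big]\le\pi\big[(1-V)_+F\big].\tag{2.3}$$
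*Unconditionally, if $F$ is also symmetric,*
$$\mathbb E\big[\mathbb 1(\Omega^c,\ \tau\le K)F(Z)\big]\le\tfrac14\delta e^{-\ell}\,\pi(F).\tag{2.4}$$

*Proof.* Let $R$ be the sub-Markov kernel of one replacement. Once $Y_i$ is replaced, the new sample has law $\pi$ and is independent of $Y_i$. Hence, as measures,
$$(g\pi)R=\frac{\mathbb E(Y_1-\hat m)^2}{w}\,\pi\le\rho\,\pi .\tag{2.5}$$
Since $g\ge1$, this gives $\pi R^j\le\rho^j\pi$. If the scheme starts from a measure $\xi$, the measure of $Z$ on $\{\tau=j\}$ is $(1-V)_+\cdot\xi R^j$. Summing over $j$ and using $1/(1-\rho)\le2/\delta$ proves (2.1). Keeping the weight $g\ge V$ in the first two steps proves (2.2).

Next, (2.5) implies $((g-1)\pi)R\le\pi-\pi R$. Applying $R^j$ and telescoping, we get
$$\sum_{j\ge1}((g-1)\pi)R^j\le\pi .$$
This proves (2.3), because $\tau\ge1$ when $V_0>1$.

Finally, on $\{\tau\le K\}$, $F(Z)$ is at most the sum of $F$ over the $\binom{n+K}{K}$ possible subsamples. Each of them has law $\pi$ and is independent of $\hat m$, which proves (2.4). $\square$

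Inequality (2.3) loses no constant, and it is the source of the exact trade-off. It moves the excess variance of the initial sample onto the variance deficit of the final one.

We now turn to the function $H$ of (1.1), extended by continuity. Put $\varphi(t)=t\log t-t+1$. Taylor's formula and the Cauchy–Schwarz inequality give, for $t\ge0$,
$$
\frac1{H(t)}=\int_0^1\frac{(1-s)\,ds}{1-s+st},\qquad H(t)=\min_{\int_0^1 f=1}\int_0^1f(s)^2\,\frac{1-s+st}{1-s}\,ds .
$$
Thus $H$ is increasing and concave, with $H(0)=1$, $H(1)=2$ and $H'(1)=2/3$. On $[0,1]$ it follows that $2t\le H(t)\le(4+2t)/3$, and therefore
$$2L+1/\gamma\le D^2\le2L+3/\gamma.\tag{2.6}$$

The next lemma follows from an inequality of Delyon [6] when $t=1$. Related families of inequalities appear in [2].

**Lemma 2.2.** *Let $X_1,\dots,X_n$ be independent and centered, with $\sum\mathbb EX_i^2\le1$. For all $t>0$ and $x\ge0$,*
$$\mathbb P\Big(\sum X_i\ge x,\ \sum X_i^2\le t\Big)\le\exp\big(-x^2/H(t)\big).$$

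*Proof.* Let $u\mapsto h_0+h_1u$ be the tangent to $H$ at $t$. It lies above $H$, and $h_0,h_1\ge0$. For real $y$, put $u=\exp(y-h_1y^2/4)$. As $u-1=u\log u-\varphi(u)$,
$$
u-1-y-\frac{h_0y^2}4=(u-1)y-\frac{(h_0+h_1u)y^2}{4}-\varphi(u)\le\frac{(u-1)^2}{h_0+h_1u}-\varphi(u)\le0 .
$$
Consequently $\mathbb E\exp\big(\lambda\sum X_i-h_1\lambda^2\sum X_i^2/4\big)\le\exp(h_0\lambda^2/4)$. Apply Markov's inequality with $\lambda=2x/H(t)$. $\square$

For $y\in\mathbb R^n$, put
$$S(y)=\frac{\sum_i(y_i-m)}{\sqrt{nw}},\qquad U(y)=\frac{\sum_i(y_i-m)^2}{nw}.$$
On $\Omega$ we have
$$U(Z)\le\big(\sqrt{V(Z)}+\delta\big)^2\le V(Z)+3\delta.\tag{2.7}$$

**Lemma 2.3.** *Let $e^{-\ell}\le\epsilon<1/2$ and $L'=L+\log(20/\delta^2)$. With probability at least $1-2\epsilon$, we have $\tau\le K$ and*
$$|\bar Z-m|\le\sqrt{H(4\delta)\,H(V(Z))\,L'\,w/n}.$$

*Proof.* There are at most $5/\delta$ multiples $t$ of $\delta$ in $(0,1+4\delta]$. Consider the set of $y$ such that $U(y)\le t$ and $|S(y)|>\sqrt{H(t)L'}$ for one of them. By Lemma 2.2, its $\pi$-measure is at most $10e^{-L'}/\delta$. By (2.1), the probability that $\Omega$ holds and $Z$ lies in this set is at most $\epsilon$. The probability that $\Omega$ fails or $\tau>K$ is at most $p+\rho^K\le\epsilon$.

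Outside these events, use (2.7) with a multiple $t\in[V(Z)+3\delta,V(Z)+4\delta]$. By concavity,
$$H(t)\le H(V(Z))+H(4\delta)-1\le H(V(Z))H(4\delta).\qquad\square$$

## 3. Two new estimators

### 3.1. The empirical mean of a cleaned sample

We use $Z$ only when the scheme has found strong evidence against the initial sample. Let $\gamma\in[e^{-\ell},1]$ and
$$\gamma_1=\frac\gamma{1+3\delta},\qquad A=\sqrt{\frac2{\delta^2\gamma_1}},\qquad J=\Big\lceil\frac{2\log A}{\log(1+\delta)}\Big\rceil.$$
We *overrule* if $\tau\le K$ and one of the following events occurs:
$$
E_1=\{\gamma_1(V_0-1)\ge1-V(Z)\},\quad E_2=\{\tau\ge2,\ \min(V_0,V_1)\ge A\},\quad E_3=\{\tau\ge J\}.
$$
Let $W$ be the sample $Z$ if we overrule and $Z^0$ otherwise, listed in uniformly random order. The estimator is its average $\bar W$. It does not depend on $\epsilon$.

**Proposition 3.1.** *For every $\mathbb P\in\mathcal A_v$, the probability of overruling is at most $\gamma$, and*
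$$\mathbb P(W\in E)\le(1+\gamma)\,\mathbb P^{\otimes n}(E)\quad\text{for every Borel set }E\subset\mathbb R^n.$$
*For any $\alpha>0$, one can choose $\delta$, depending only on $\alpha$, so that for all $\epsilon\in[e^{-\ell},1/2)$,*
$$\eta(\bar W,\epsilon)\le(1+\alpha)D+C.$$

### 3.2. A limited translation of the empirical mean

For $\gamma\in[e^{-\ell},1]$, put
$$b=4+\sqrt{H(1+3\delta)\log\big(4/(\delta\gamma)\big)}.$$
If $\tau\le K$, let $\tilde\theta$ be the point of $[\bar Z-b\sqrt{w/n},\,\bar Z+b\sqrt{w/n}]$ closest to $M$. Otherwise let $\tilde\theta=M$.

**Proposition 3.2.** *For every $\mathbb P\in\mathcal A_v$,*
$$\mathbb P\big(|\tilde\theta-m|>|M-m|\big)\le\gamma,\tag{3.1}$$
$$\mathbb P\big(|\tilde\theta-m|>x\big)\le(1+\gamma)\,\mathbb P\big(|M-m|>x\big)\quad\text{for all }x\ge0.\tag{3.2}$$
*For any $\alpha>0$, one can choose $\delta$, depending only on $\alpha$, so that for all $\epsilon\in[e^{-\ell},1/2)$,*
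$$\eta(\tilde\theta,\epsilon)\le(1+\alpha)\big(\sqrt{2L}+\sqrt{2G}\big)+C.$$

## 4. Lower bounds

In this section $\hat\theta$ is any randomized estimator based on $n+r$ observations. In asymptotic statements, $r$, $\epsilon$, $\gamma$ and $\hat\theta$ may depend on $n$. We will use the Gaussian two-point bound [3, Proposition 6.1], whose proof allows randomization:
$$\eta(\hat\theta,\epsilon)\ge\sqrt{n/(n+r)}\;\Phi^{-1}(1-2\epsilon).\tag{4.1}$$
Here $\Phi$ is the standard normal distribution function.

### 4.1. Estimators that seldom differ from the empirical mean

Suppose that $\mathbb P(\hat\theta\ne M)\le\gamma$, or that the law of $\hat\theta$ is at most $1+\gamma$ times the law of $M$. In both cases,
$$\mathbb P(\hat\theta\ge x)\ge\mathbb P(M\ge x)-\gamma\quad\text{for all }x\in\mathbb R.\tag{4.2}$$

**Proposition 4.1.** *Assume that $\epsilon/\gamma\to0$ and $r+L=o(n)$. If (4.2) holds on $\mathcal A_v$, then $\eta(\hat\theta,\epsilon)\ge(1-o(1))D$.*

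**Corollary 4.2.** *Assume that $\epsilon/\gamma\to0$ and $L=o(n)$. The best achievable value of $\eta(\hat\theta,\epsilon)$ is $(1+o(1))D$ in each of the following classes:*

*(a) estimators using $o(n)$ spare observations whose law is at most $1+\gamma$ times the law of $M$, on $\mathcal A_v$;*

*(b) estimators using no spare observations and satisfying $\mathbb P(\hat\theta\ne M)\le\gamma$ on $\mathcal A_v$.*

By (2.6), $D\sim\sqrt{2L}$ if and only if $\gamma L\to\infty$. The ratio $D/\sqrt{2L}$ is about $1.45$ when $\gamma L=1$, and about $1.07$ when $\gamma L=10$.

### 4.2. Estimators that are seldom farther from the mean

**Proposition 4.3.** *Assume that $\epsilon\to0$, $G=O(L)$ and $r=o(n)$. If $\hat\theta$ satisfies (3.1) on $\mathcal A_v$, then*
$$\eta(\hat\theta,\epsilon)\ge(1-o(1))\big(\sqrt{2L}+\sqrt{2G}\big).$$

This matches Proposition 3.2 when $L=o(n)$.

### 4.3. Estimators with a lower quantile function

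The hypothesis of the next result is weaker than both (3.1) and (3.2).

**Proposition 4.4.** *Let $B\ge1$ and $d=\lceil10^4B^2\rceil$. Assume that $\gamma\le e^{-2d}$ and $r+1\le e^{-2d}n$. Suppose that, for every finite Gaussian mixture in $\mathcal A_v$,*
$$\mathbb P(|\hat\theta-m|>x)\le\mathbb P(|M-m|>x)+\gamma\quad\text{for all }x>0.\tag{4.3}$$
*Then, for some finite Gaussian mixture in $\mathcal A_v$,*
$$\mathbb P\Big(|\hat\theta-m|\ge\frac B4\sqrt{\frac vn}\Big)\ge\frac1{100B^2}.$$

To see what this implies, fix $\epsilon\le1/300$, let $r=o(n)$ and take $n$ large.

If $\gamma\to0$, the choice $B=(300\epsilon)^{-1/2}$ gives $\eta(\hat\theta,\epsilon)\ge\epsilon^{-1/2}/70$. Estimators that asymptotically dominate $M$ at all levels therefore keep its worst case order of magnitude.

If $\gamma\ge e^{-1/\epsilon}$ is fixed, then $\eta(\hat\theta,\epsilon)\ge\sqrt G/600$. This follows by taking $B=\sqrt G/150$ when that number is at least $1$, and from (4.1) otherwise. Together with (4.1), it shows that the order $\sqrt L+\sqrt G$ is optimal under (3.2) alone.

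### 4.4. The variance bound and the spare observations are needed

In Proposition 3.1, the bound $v$ cannot be replaced by the true variance.

**Proposition 4.5.** *Let $r\le n$ and $\epsilon\le1/50$. If (4.2) holds with $\gamma=1/20$ for all Bernoulli laws, then for one of them, with variance $\sigma^2>0$,*
$$\mathbb P\Big(|\hat\theta-m|\ge\frac{\sigma}{4\sqrt{n\epsilon}}\Big)>2\epsilon.$$

A multiplicative comparison at all levels leaves no freedom when $r=0$.

**Proposition 4.6.** *Let $r=0$. If $\hat\theta$ satisfies (3.2) for all Gaussian laws of variance $v$, then $\hat\theta=M$ almost surely under these laws.*

## 5. Proofs

### 5.1. Proof of Proposition 3.1

Let $F\ge0$ be symmetric. On $E_1$ we have $1\le\gamma_1(V_0-1)_+/(1-V(Z))$. Applying (2.3) to $\mathbb 1(V<1)F/(1-V)$ gives
$$\mathbb E[\mathbb 1(\Omega\cap E_1)F(Z)]\le\gamma_1\pi(F).$$
By (2.2), (2.1) and (2.4) respectively, each of $\Omega\cap E_2$, $\Omega\cap E_3$ and $\Omega^c\cap\{\tau\le K\}$ contributes at most $\delta\gamma_1\pi(F)$. Hence
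$$\mathbb E[\mathbb 1(\text{overrule})F(Z)]\le\gamma\,\pi(F).$$
Taking $F=1$ bounds the probability of overruling. Taking for $F$ the symmetrized indicator of $E$, and adding $\mathbb EF(Z^0)=\pi(E)$, proves the density bound.

If $y$ and $z$ differ in at most $j$ coordinates, the Cauchy–Schwarz inequality gives
$$\sqrt{n/w}\,|\bar y-\bar z|\le\sqrt j\,\big(\sqrt{V(y)}+\sqrt{V(z)}\big).\tag{5.1}$$
Suppose that $\tau\le K$ and that we do not overrule. Then $\tau<J$, and either $\tau\le1$, or $V_0<A$, or $V_1<A$. In the first two cases, apply (5.1) to $(Z^0,Z)$. In the third, apply it to $(Z^0,Z^1)$ and to $(Z^1,Z)$. With $t=V(Z)$, we get in every case
$$\sqrt{n/w}\,|M-\bar Z|\le\sqrt{V_0}+3\sqrt{JA}\le\sqrt{(1-t)/\gamma_1}+1+3\sqrt{JA},$$
where the last step uses the failure of $E_1$. Moreover,
$$3\sqrt{JA}\le C\gamma^{-1/4}\sqrt{1+G}\le\delta\gamma^{-1/2}+C\le\delta D+C.$$
On the event of Lemma 2.3, whether or not we overrule, it follows that
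$$
\sqrt{n/v}\,|\bar W-m|\le(1+\delta)\Big[\sqrt{H(4\delta)H(t)L}+\sqrt{(1+3\delta)(1-t)/\gamma}+\delta D\Big]+C .
$$
For $\delta$ small enough, this is at most $(1+\alpha)D+C$. $\square$

### 5.2. Proof of Proposition 3.2

We first show that, for $x\ge0$ and either sign,
$$\mathbb P\big(\tau\le K,\ \pm S(Z)>x+b\big)\le\gamma\,\pi(\pm S>x).\tag{5.2}$$
By symmetry, take the plus sign. We use the stopping argument of Ottaviani and Hoffmann-Jørgensen.

Under $\pi$, let $S_j$ be the partial sums of $S$, and let $T$ be the first $j$ with $S_j>x+2$. Chebyshev's inequality for the terms after $T$ gives
$$\pi(S>x)\ge\tfrac34\,\pi(T\le n).$$
If $S>x+b$ and $U\le1+3\delta$, then $T\le n$. Every term is then at most $2$, so $S_T\le x+4$. Lemma 2.2, applied to the terms after $T$, yields
$$
\pi(S>x+b,\ U\le1+3\delta)\le\pi(T\le n)\,e^{-(b-4)^2/H(1+3\delta)}\le\frac{\delta\gamma}3\,\pi(S>x).
$$
By (2.1) and (2.7), the event $\Omega$ contributes at most $\frac23\gamma\,\pi(S>x)$ to the left side of (5.2). By (2.4), its complement contributes at most $\frac14\gamma\,\pi(S>x)$. This proves (5.2).

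Projection onto an interval containing $m$ cannot increase the distance to $m$. Summing (5.2) over both signs at $x=0$ therefore gives (3.1).

If $\pm(\tilde\theta-m)>x\sqrt{w/n}\ge\pm(M-m)$, then $\tau\le K$ and $\tilde\theta=\bar Z\mp b\sqrt{w/n}$, so $\pm S(Z)>x+b$. Hence (5.2) also gives (3.2).

The deviation bound follows from $|\tilde\theta-\bar Z|\le b\sqrt{w/n}$ and Lemma 2.3, since $H(V(Z))\le2$ and $H$ is continuous. $\square$

### 5.3. Proof of Proposition 4.1 and Corollary 4.2

In the proofs of Propositions 4.1, 4.3 and 4.4, we express $m$, $M$ and $\hat\theta$ in units of $\sqrt{v/n}$. The *law with atoms $x_j$ and intensities $\lambda_j$* gives mass $\lambda_j/n$ to $x_j\sqrt{nv}$ and the remaining mass to $0$. Its mean is $\sum\lambda_jx_j$, and $M$ is the sum of the atoms drawn in the first $n$ observations. It belongs to $\mathcal A_v$ if $\sum\lambda_jx_j^2\le1$.

Write $\eta=\eta(\hat\theta,\epsilon)$. Passing to a subsequence, assume that $\gamma L\to c\in[0,\infty]$. If $c=\infty$, use (2.6) and (4.1). Otherwise $\gamma\to0$. Fix $\delta\in(0,1)$ and put $\mu=(1+\delta)\gamma$.

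If $c=0$, then $D\sim\gamma^{-1/2}$. Take one atom $B=\mu^{-1/2}$ with intensity $\mu$. By (4.2), eventually
$$\mathbb P(\hat\theta\ge B)\ge1-e^{-\mu}-\gamma\ge\delta\gamma/2>2\epsilon.$$
Hence $\eta\ge B-1/B$, and we let $\delta\to0$.

If $0<c<\infty$, fix $t\in(0,1)$ and define $\lambda,a,B>0$ by
$$\lambda=(1-\delta)L/\varphi(t),\qquad\lambda a^2=1-\delta,\qquad\mu B^2=1-t.$$
Let $\mathbb P$ and $\mathbb P'$ have atoms $(-a,B)$, with intensities $(t\lambda,\mu)$ and $(\lambda,\delta\mu)$ respectively. Both belong to $\mathcal A_v$.

Under $\mathbb P$, the atom $B$ occurs among the first $n$ observations with probability $(1+o(1))\mu$. Given any positive number of occurrences, the count of $-a$ is binomial, with mean and variance at most $t\lambda$. Put $x=B-t\lambda a-L^{1/4}$. Chebyshev's inequality gives $\mathbb P(M\ge x)\ge(1-o(1))\mu$. By (4.2), the event $E=\{\hat\theta\ge x\}$ eventually satisfies $\mathbb P(E)\ge\delta\gamma/2$.

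For fixed $u>0$, as $\lambda=o(n)$ and $\mu=o(\lambda)$, one observation gives
$$
I:=\int\Big(\frac{d\mathbb P}{d\mathbb P'}\Big)^{1+u}d\mathbb P'=1+\frac\lambda n\big[t^{1+u}-(1+u)t+u+o(1)\big].
$$
Choose $u$ so small that $t^{1+u}-(1+u)t+u\le(1+\delta)u\varphi(t)$. Hölder's inequality gives $\mathbb P(E)^{1+u}\le\mathbb P'(E)^uI^{n+r}$. Eventually, therefore,
$$\log\mathbb P'(E)\ge-(1-\delta^2+o(1))L-O(\log L)>\log(2\epsilon).$$
The mean of $\mathbb P'$ is $-\lambda a+o(1)$, so
$$\eta\ge x+\lambda a-o(1)=\sqrt{\frac{1-t}{(1+\delta)\gamma}}+(1-\delta)\sqrt{H(t)L}-o(\sqrt L).$$
Letting $\delta\to0$ and optimizing over $t$ proves the proposition.

For the corollary, only the upper bounds remain. Part (a) follows from Proposition 3.1 with $\ell=L$ and with $\alpha\to0$ slowly.

For (b), return to the original units. Call $N$ the total sample size and $M_N$ the full average. Split $N=n+r$ with $r=o(N)$, and build $\bar W$ with tolerance $\gamma/(1+\alpha)$. Output $M_N$ if $|\bar W-M_N|\le\alpha\sqrt{v/(n\gamma)}$, and $\bar W$ otherwise. This adds at most $\alpha D\sqrt{v/n}$ to the error. Since $\operatorname{Var}(M-M_N)\le vr/(nN)$, the output differs from $M_N$ with probability at most
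$$\frac\gamma{1+\alpha}+\frac{\gamma r}{\alpha^2N},$$
which is eventually at most $\gamma$. Let $\alpha\to0$ slowly. $\square$

### 5.4. Proof of Proposition 4.3

By (4.1), we may pass to a subsequence on which $G\to\infty$. Fix $\delta\in(0,1)$ and put $B=(1-\delta)\sqrt{2G}$. Let $\mathbb P_\theta\in\mathcal A_v$ be the law of
$$\theta\sqrt{v/n}+\sqrt{(1-\delta)v}\,\xi+B\sqrt{nv}\,\zeta,$$
where $\xi$ is standard normal and $\zeta$ is an independent Bernoulli variable of parameter $\delta/(nB^2)$. Its mean is $\theta+\delta/B$.

Condition on exactly one of $\zeta_1,\dots,\zeta_n$ being $1$. This event has probability $(1+o(1))\delta/B^2$. Under $\mathbb P_0$, we then have $|M-B|\le2$ with conditional probability at least $3/4$. So one of
$$E_-=\{\hat\theta<M\le B+2\},\qquad E_+=\{\hat\theta\ge M\ge B-2\}$$
has conditional probability at least $3/8$. By the Neyman–Pearson lemma, its conditional probability under $\mathbb P_\theta$ is at least
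$$\Phi\Big(\Phi^{-1}(3/8)-|\theta|\sqrt{\tfrac{n+r}{n(1-\delta)}}\Big)=\exp\Big(-\frac{(1+o(1))\theta^2}{2(1-\delta)}\Big),\qquad|\theta|\to\infty .$$

Suppose this event is $E_-$, and take $\theta=B+2$. Then $\hat\theta<M<m$ with probability at least $e^{-(1-\delta+o(1))G}>\gamma$, contradicting (3.1).

So the event is $E_+$. For $\theta=-(1-\delta)\sqrt{2L}$, it has probability at least $e^{-(1-\delta+o(1))L}>2\epsilon$. Hence $\eta(\hat\theta,\epsilon)\ge(1-\delta)(\sqrt{2L}+\sqrt{2G})-3$. $\square$

### 5.5. Proof of Proposition 4.4

We build many laws $\mathbb P_k$, each with a configuration $\omega_k$ on which $M$ equals the mean $m_k$. This configuration will maximize the likelihood ratio of $\mathbb P_k$ to a single reference mixture $\mathbb Q$. An estimator that finds $m_k$ as often as $M$ does must then also output it under $\mathbb Q$, where it is far from the truth.

*The laws.* Put
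$$a=2B/d,\qquad\mu=1/(8B^2),\qquad z=(B+1/8)/(1-\mu)\le9B/7.$$
Choose rationally independent $a_1,\dots,a_d\in[a,a(1+1/d)]$. All our laws have the atoms $(-a_1,\dots,-a_d,z,1)$.

Let $\mathcal K$ be the set of $k\in\{0,1,2,\dots\}^d$ with $|\sum k_i-d|\le2\sqrt d$. For $k\in\mathcal K$, the number $s_k=\sum k_ia_i$ satisfies $|s_k-2B|\le4a\sqrt d\le1/4$. Hence $\nu_k=B+1/8-s_k/2$ lies in $[0,1/4]$.

Let $\mathbb P_k$ have intensities $(k_1/2,\dots,k_d/2,\mu,\nu_k)$. Its mean is
$$m_k=z-s_k\ge-B-1/8.$$
These means are distinct, and $M=m_k$ when the counts of the atoms are $\omega_k=(k,1,0)$.

For $\xi\in\mathbb R_+^d$, consider the intensities $(\xi,\mu,1/4)$. Call $\xi$ *good* if $|\sum\xi_i-d|\le d/10$. For good $\xi$, they define a law $\mathbb Q_\xi$ with mean at most $-1.8B+9/56+1/4$. This is at least $B/4+0.01$ below every $m_k$.

All these laws have total intensity at most $2d$ and variance at most $v/2$. Choose $x\in(0,0.01]$ so that the events $F_k=\{|\hat\theta-m_k|\le x\}$ are disjoint. Convolve all the laws with the same centered Gaussian noise. Take it so small that they stay in $\mathcal A_v$, and that the noise moves $M$ by at most $x$ with probability at least $0.9$. They are now finite Gaussian mixtures.

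*Poisson counts.* Given the counts of the atoms among the $n+r$ observations, the law of $\hat\theta$ does not depend on the intensities. Extend this kernel arbitrarily to counts whose total exceeds $n+r$. A star will mean that the counts are drawn as independent Poisson variables with the stated intensities.

By Le Cam's Poisson approximation, the counts among either $n$ or $n+r$ observations are within total variation
$$(n+r)(2d/n)^2+2dr/n\le\beta:=8d^2e^{-2d}$$
of their starred version. Since $j^j\ge j!$ and $\sum k_i\le1.02d$,
$$\mathbb P_k^*(\omega_k)\ge(2\sqrt e)^{-\sum k_i}\mu e^{-1/2}\ge e^{-3d/2}.$$
Assumption (4.3) then gives
$$\mathbb P_k^*(F_k)\ge0.9\big(\mathbb P_k^*(\omega_k)-\beta\big)-\gamma-\beta\ge\tfrac12\mathbb P_k^*(\omega_k).\tag{5.3}$$

*Change of measure.* Let $\mathbb Q$ be the average of the starred laws $\mathbb Q_\xi^*$ over i.i.d. standard exponential $\xi_i$. Under $\mathbb Q$ the counts are independent, and each of the first $d$ equals $j$ with probability $2^{-j-1}$. At counts $(j_1,\dots,j_{d+2})$, the likelihood ratio $\mathbb P_k^*/\mathbb Q$ is proportional to
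$$(4\nu_k)^{j_{d+2}}\prod_{i\le d}\frac{k_i^{j_i}}{j_i!},$$
which is largest at $\omega_k$. Therefore (5.3) implies $\mathbb Q(F_k)\ge\frac12\mathbb Q(\omega_k)$.

The first $d$ counts have mean $1$ and variance $2$, so their vector lies in $\mathcal K$ with probability at least $1/2$. Summing over $k$,
$$\mathbb Q\Big(\bigcup_kF_k\Big)\ge\frac14\mu e^{-\mu-1/4}\ge\frac1{47B^2}.$$
The probability that $\xi$ is not good is at most $100/d\le1/(100B^2)$. Hence some good $\xi$ satisfies
$$\mathbb Q_\xi\Big(\bigcup_kF_k\Big)\ge\frac1{47B^2}-\frac1{100B^2}-\beta\ge\frac1{100B^2}.$$
On this event, $\hat\theta$ exceeds the mean of $\mathbb Q_\xi$ by at least $B/4$. $\square$

### 5.6. Proof of Propositions 4.5 and 4.6

For Proposition 4.5, take the Bernoulli parameter $q=1/(5n)$. Let $E$ be the event that $\hat\theta\ge1/n$ and that at most one of the $n+r$ observations equals $1$. By (4.2),
$$\mathbb P(E)\ge1-e^{-1/5}-\tfrac1{20}-\tfrac12(2/5)^2>\tfrac1{20}.$$
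Replace $q$ by $50\epsilon q=10\epsilon/n$. The likelihood ratio is at least $50\epsilon$ on $E$, so $E$ now has probability greater than $2\epsilon$. On $E$ the error is at least $0.8/n$, while $\sigma/\sqrt{n\epsilon}\le\sqrt{10}/n$.

For Proposition 4.6, suppose that $\hat\theta>M$ with positive probability under $\mathcal N(0,v)$. Then, for some $c$ and some $h>0$, the event $\{\hat\theta>c,\ M<c-h\}$ has probability $q>0$. The likelihood ratio of $\mathcal N(m,v)^{\otimes n}$ to $\mathcal N(0,v)^{\otimes n}$ is proportional to $e^{nmM/v}$. For $m<\min(0,c)$, this gives
$$\frac{\mathbb P_m(|\hat\theta-m|>c-m)}{\mathbb P_m(|M-m|>c-m)}\ge\frac{\mathbb P_m(\hat\theta>c)}{2\,\mathbb P_m(M>c)}\ge\frac q2\,e^{n|m|h/v}.$$
Letting $m\to-\infty$ contradicts (3.2). The case $\hat\theta<M$ is symmetric, and all these Gaussian laws have the same null sets. $\square$

## 6. Conclusion

Under a known variance bound, Catoni's optimal deviations can be reached asymptotically by an ordinary average, taken over a sample whose density with respect to an i.i.d. sample is at most $1+o(1)$. The function $D$ gives the exact first-order cost of making that factor smaller, or of intervening less often. Domination of the empirical mean at every probability level can be approached at a cost of order $\sqrt{\log\gamma^{-1}}$, but exact domination on the whole model rules out sub-Gaussian deviations.

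The cost of (3.2) alone is determined only up to a constant, and we have not tuned the constants of Section 3 for moderate sample sizes. Proposition 4.4 uses mixtures with many components and a very small threshold, so it does not contradict the experiments of [3]. Whether exact domination is possible on the upper half of the quantile function remains open.
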